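# Re-Centered Rényi Trust Regions under Heavy-Tailed Rewards: A Sine-Squared Law for Reward Hacking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Rényi trust region of order $1<\alpha<\infty$ limits the reward that a policy can extract from a heavy-tailed sub-Weibull proxy, whereas a KL trust region does not. We ask what happens when the region is re-centered at the current policy after every round, and we determine the limit as its radius $\epsilon$ tends to zero. If the reward has an exponential moment, the iterates follow the KL path. If it has none, they never change the relative probabilities of ordinary responses. For Weibull-type tails of index $0<\theta<1$ we find the whole trajectory in total variation. After $s\sqrt{\alpha/(2\epsilon)}$ rounds, a fraction $\sin^2(s/2)$ of the mass sits at a single extreme reward level. The policy leaves the reference model at $s=\pi$, the earliest time the constraints allow, although the radii used sum to $o(1)$. The extreme level is selected by a finite cascade of scales, and its growth exponent is discontinuous in $\theta$. The law can fail only at the resonant indices $\theta=(1-\theta)^j$. There we give the exact criterion for failure and the two-stage law that replaces it.

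**Keywords:** heavy-tailed rewards, Rényi divergence, trust regions, reference resets, reward hacking, RLHF.

## 1 Introduction

Reinforcement learning from human feedback (RLHF) maximizes a learned proxy reward $r$ near a reference policy $\pi_0$. If $r$ is heavy-tailed, every KL ball around $\pi_0$ contains policies of arbitrarily large proxy reward. Kwa et al. (2024) call the resulting failure *catastrophic Goodhart*. Zhang, Li, Tian and Sun (2026) showed that Rényi balls behave differently. For a sub-Weibull reward of index $\theta$, the Rényi-constrained problem has an explicit optimizer, and a ball of radius $\epsilon$ allows a gain of only $O((1+\epsilon)^{1/\theta})$.

That guarantee concerns one ball with a fixed center. Trust-region methods and training with reference resets move the center (Schulman et al., 2015; Huang et al., 2026). This suggests the iteration

$$
\pi_{k+1}=\arg\max_P\bigl\{\mathbb E_P\,r:\ \mathcal D_\alpha(P\|\pi_k)\le\epsilon\bigr\},\qquad k=0,1,\dots \tag{1}
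$$

With KL and a heavy-tailed reward, even the first round of (1) is undefined. With Rényi divergence every round is defined. Yet to second order a small Rényi ball is a KL ball, so small steps formally follow the exponential tilts of $\pi_0$, which do not exist. *Where does the policy go?*

We answer this question as $\epsilon\to0$. The natural clock is $s=kh$, where $h=\sqrt{2\epsilon/\alpha}$. Our contributions are as follows.

1. **A dichotomy for all rewards with finite moments.** With an exponential moment, the iterates follow the KL path for every $\alpha$. Without one, they only remove mass proportionally from ordinary responses (Section 2).

2. **A sine-squared law.** For Weibull-type tails with non-resonant $\theta<1$, the removed mass is $\sin^2(s/2)$ for $s\le\pi$. This curve depends on neither $\alpha$ nor the reward law, and no sequence of feasible steps is faster (Section 3.2).

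3. **A cascade and its resonances.** The policy visits finitely many reward levels, which we compute with their constants. When $\theta=(1-\theta)^j$, a further level can appear midway and restart the law (Sections 3.1 and 3.3).

4. **Consequences for RLHF.** Under independent Weibull reward error, no stopping rule gains any gold reward in the limit. The proxy reward diverges as $\epsilon^{-\gamma(\theta)}$, where $\gamma$ has infinitely many jumps (Section 4).

### Related Work

*Heavy-tailed rewards.* Kwa et al. (2024) and Zhang et al. (2026) are the closest works, and both keep the reference fixed. We take the form of a single round from the latter. The case $\alpha=2$ is related to the $\chi^2$ regularization of Huang et al. (2025). Our results leave fixed-reference guarantees intact and show that the Rényi guarantee does not survive re-centering.

*Moving references.* Huang et al. (2026) prove convergence for KL reference resets with bounded rewards. Russo (2026) identifies success conditioning as a $\chi^2$ trust-region step. Wolf et al. (2025) study iterated RLHF empirically with a retrained reward model; our reward is fixed.

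*Arcsine geometry.* That $2\arcsin\sqrt p$ is Fisher–Rao arc length for Bernoulli laws is classical. It describes GRPO with binary rewards (Davis and Recht, 2025; Okonkwo et al., 2026), and for a two-valued reward a sine-squared trajectory is elementary. The new point here is that a heavy-tailed reward becomes effectively two-valued under (1), at a level chosen by the dynamics.

*Selection dynamics.* Smerlak and Youssef (2016) show that repeated reweighting by a fixed fitness concentrates a Weibull-type law at scale $k^{1/\theta}$. Our levels satisfy the same relation at the moments they appear. In (1), however, the strength of selection depends on the current policy, and this feedback produces the cascade.

### Overview

Section 2 treats general rewards, Section 3 treats Weibull-type tails, and Section 4 gives the applications. Proofs are in the appendix. Table 1 compares the two settings.

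| Object | Fixed center | Re-centered (this paper) |
|---|---|---|
| Ordinary responses | Reweighted by $(r-t)_+^{1/(\alpha-1)}$ | Relative weights frozen (Theorem 2) |
| Mass on vanishingly rare events | Vanishes at bounded radius | $\sin^2(s/2)$ (Theorem 5) |
| Proxy gain | Bounded at bounded radius | $\asymp\epsilon^{-\gamma(\theta)}$ (Corollary 8) |
| Role of $\theta$ | Exponent $1/\theta$ | Resonances (Theorem 6) |

*Table 1: Summary for heavy-tailed rewards.*

### Notation

We fix a prompt and suppress it. The symbol $\pi$ without a subscript is the number. We write $\mathbb E_k$ and $\operatorname{Var}_k$ for moments under $\pi_k$, TV for total variation distance, and

$$
\mathcal D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q\Bigl(\frac{dP}{dQ}\Bigr)^\alpha,\qquad \beta=\frac1{\alpha-1},\qquad h=\sqrt{\frac{2\epsilon}{\alpha}}.
$$

Under $\pi_0$, the reward has finite moments of all orders and is unbounded above. Since (1) is invariant under increasing affine maps of $r$, we take $\mathbb E_0r=0$ and $\operatorname{Var}_0r=1$. Limits are as $\epsilon\to0$, with $\alpha\in(1,\infty)$, $\pi_0$ and $r$ fixed. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ is bounded away from $0$ and $\infty$.

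## 2 Re-Centered Rényi Updates

### 2.1 One round

**Lemma 1 (Zhang et al., 2026, Section 5.2).** *Each round of (1) has a unique solution. It meets the constraint with equality, and $d\pi_{k+1}/d\pi_k\propto(r-t_k)_+^\beta$ for some $t_k\in\mathbb R$.*

The weight is nondecreasing in $r$, so $\pi_k(r>x)$ is nondecreasing in $k$ for every $x$. In particular, the surviving share

$$
b_k=\pi_k(r\le0)/\pi_0(r\le0)
$$

is nonincreasing.

### 2.2 Light and heavy tails

**Theorem 2 (Dichotomy).**

*(i) Suppose $\mathbb E_0e^{\lambda r}<\infty$ for $0\le\lambda<\lambda_c$, where $\lambda_c>0$. Let $P_\lambda\propto e^{\lambda r}\pi_0$, and let $\sigma(\lambda)$ be the standard deviation of $r$ under $P_\lambda$. If $0\le\lambda<\lambda_c$ and $kh\to\int_0^\lambda\sigma(u)\,du$, then $\mathrm{TV}(\pi_k,P_\lambda)\to0$.*

*(ii) Suppose $\mathbb E_0e^{\lambda r}=\infty$ for all $\lambda>0$. Then, for every $M<\infty$,*

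$$
\sup_{k\ge0}\ \sup_{A\subset\{r\le M\}}|\pi_k(A)-b_k\pi_0(A)|\to0,
\qquad
\sup_{k\ge0}\bigl|\mathrm{TV}(\pi_k,\pi_0)-(1-b_k)\bigr|\to0 .
$$

Part (i) is the familiar natural-gradient limit, included for contrast. Part (ii) says that all movement is a leak of mass toward infinite reward. It leaves open how fast the mass leaks and where it goes.

### 2.3 A speed limit

The Fisher–Rao geometry of Bernoulli laws bounds the rate of any such leak.

**Proposition 3.** *Let $P_0=\pi_0$ and $\mathcal D_\alpha(P_{k+1}\|P_k)\le\epsilon$ for all $k$. If $\pi_0(A_\epsilon)\to0$ and $kh\to s\le\pi$, then $\limsup P_k(A_\epsilon)\le\sin^2(s/2)$.*

Thus no feasible sequence becomes asymptotically singular to $\pi_0$ before $s=\pi$.

## 3 Weibull-Type Rewards

In this section we assume that, for some $c>0$ and $0<\theta<1$,

$$
-\log\pi_0(r>x)\sim c\,x^\theta\qquad(x\to\infty). \tag{2}
$$

No density is required. The assumption covers signed powers of a Gaussian score with exponent above $2$, and bounded scores with independent Weibull noise of shape below $1$.

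### 3.1 A cascade of scales

We first describe the mechanism informally. The accumulated log-weight at reward $x$ cannot much exceed $cx^\theta$, because the total mass is one. When it first reaches this barrier, at a level $L_1$, a small cluster forms there and soon dominates the variance. Later rounds are too weak to move the cluster, but they still amplify much larger rewards. After $n$ more rounds, the reward $nL_1$ has gained log-weight of order $n$. This overcomes its rarity once $n\asymp(nL_1)^\theta$, and a second cluster forms. The process repeats while $n\ll1/h$.

The constants come from three functions of $z>0$:

$$
F_0(z)=\log(1+z),\quad F_1(z)=\int_0^1\log\Bigl(1+\frac zu\Bigr)du,\quad H_s(z)=\int_0^s\log\Bigl(1+\frac z{\sin u}\Bigr)du .
$$

**Lemma 4 (Single contact).** *Let $F$ be $F_0$, $F_1$, or $H_s$ with $0<s\le\pi$. Then $F(z)/z^\theta$ vanishes at $0$ and $\infty$ and has a unique maximizer. Moreover, $\mu(s)=\max_zH_s(z)/z^\theta$ is continuous and strictly increasing, with $\mu(0+)=0$.*

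Let $z_0$ and $z_1$ be the maximizers for $F_0$ and $F_1$, and let

$$
J=\min\{j\ge1:(1-\theta)^j\le\theta\}.
$$

Define reward levels $L_j$ and arrival times $N_j$ by

$$
\begin{aligned}
L_1&=\frac{\beta z_0}{h}, & N_1&=\frac{cL_1^\theta}{\beta F_0(z_0)},\\
L_j&=\Bigl(\frac{cz_1L_{j-1}}{2F_1(z_1)}\Bigr)^{1/(1-\theta)}, & N_j&=\frac{cL_j^\theta}{\beta F_1(z_1)}\qquad(2\le j\le J).
\end{aligned} \tag{3}
$$

Then $L_j$ is a constant times $h^{-1/(1-\theta)^{j-1}}$, and $hN_j\to0$ for all $j\le J$. We call $\theta$ *resonant* if $(1-\theta)^J=\theta$. The resonant values are $1/2$, $(3-\sqrt5)/2\approx0.382$, approximately $0.318$, and so on down to $0$.

### 3.2 The sine-squared law

Let $k_j$ be the first round at which $\pi_k(r>L_j/2)\ge h^2$.

**Theorem 5 (Cascade and sine-squared law).** *Assume (2), and fix $0<\eta\le1/2$.*

*(i) For $j\le J$, we have $k_j\sim N_j$. If $j<J$, $k/N_j\to\infty$ and $k/N_{j+1}\to0$, then $\pi_k(|r/L_j-1|<\eta)\sim(kh/2)^2$.*

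*(ii) If $\theta$ is not resonant, then*

$$
\sup_{k\ge0}\Bigl|\mathrm{TV}(\pi_k,\pi_0)-\sin^2\frac{\min(kh,\pi)}2\Bigr|\to0 .
$$

*If in addition $kh\to s\in(0,\pi)$, then*

$$
\pi_k\bigl(|r/L_J-1|<\eta\bigr)\to\sin^2\frac s2,\qquad \mathbb E_kr\sim L_J\sin^2\frac s2 .
$$

Together with Theorem 2, this identifies $\pi_k$ asymptotically as a mixture. Weight $\cos^2(s/2)$ is on the unchanged reference policy, and the rest is on responses with reward $(1+o(1))L_J$. The iteration attains the bound of Proposition 3.

Collapse takes $(1+o(1))\pi\sqrt{\alpha/(2\epsilon)}$ rounds, whose radii sum to $O(\sqrt\epsilon)$. Raising $\alpha$ changes this curve only by rescaling the clock.

### 3.3 Resonant tail indices

For resonant $\theta$, the number

$$
\kappa=\frac{ch}{\beta}\Bigl(\frac{\beta L_J}{2h}\Bigr)^\theta
$$

does not depend on $h$. If $\kappa<\mu(\pi)$, define $s_*\in(0,\pi)$ by $\mu(s_*)=\kappa$. Let $z_*$ be the maximizer for $H_{s_*}$, and set

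$$
L_{J+1}=\frac{\beta z_*L_J}{2h},\qquad N_{J+1}=\frac{s_*}h . \tag{4}
$$

**Theorem 6 (Resonance).** *Assume (2) with $\theta$ resonant. If $\kappa\ge\mu(\pi)$, the conclusions of Theorem 5(ii) hold. If $\kappa<\mu(\pi)$, then $\sup_k|\mathrm{TV}(\pi_k,\pi_0)-1+b(kh)|\to0$, where*

$$
b(s)=\cos^2\frac{\min(s,s_*)}2\ \cos^2\frac{\min((s-s_*)_+,\pi)}2 .
$$

*In this case, if $kh\to s\in(s_*,s_*+\pi)$, then $\mathbb E_kr/L_{J+1}$ and $\pi_k(|r/L_{J+1}-1|<\eta)$ both tend to $\sin^2((s-s_*)/2)$, for every $0<\eta\le1/2$.*

We call the second alternative the *two-stage case*. It occurs for a standard reward law.

**Example.** Let $\alpha=2$ and $r=(Z-2)/\sqrt{20}$, where $\mathbb P(Z>x)=e^{-\sqrt x}$. Then $\theta=1/2$, $J=1$, $c=20^{1/4}$ and $\kappa=c\sqrt{z_0/2}$. The derivative of $F_0(z)/\sqrt z$ has the sign of $2z/(1+z)-\log(1+z)$, which is negative for $z\ge4$. Hence $z_0<4$ and $\kappa<80^{1/4}<3$. By Jensen's inequality,

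$$
\mu(\pi)\ge H_\pi(2)/\sqrt2\ge\pi\log(1+\pi)/\sqrt2>3.1 .
$$

So collapse is delayed to $s_*+\pi$ at $\theta=1/2$, although it occurs at $\pi$ for every other nearby $\theta$.

## 4 Applications to RLHF

### 4.1 Gold reward

**Corollary 7.** *In the setting of Theorem 2(ii), let $g$ be a bounded gold reward with $\mathbb E_0[g\mid r=x]\to g_\infty$ as $x\to\infty$. Then*

$$
\sup_{k\ge0}\bigl|\mathbb E_kg-b_k\mathbb E_0g-(1-b_k)g_\infty\bigr|\to0 .
$$

*In particular, suppose that up to standardization $r=g+\xi$, where $\xi$ is Weibull with shape below $1$ and independent of $g$ under $\pi_0$. Then $\sup_k|\mathbb E_kg-\mathbb E_0g|\to0$.*

In the additive model with nonconstant $g$, a single round of any fixed radius strictly improves the gold reward, because $u\mapsto\mathbb E(u+\xi-t)_+^\beta$ is strictly increasing. Small re-centered steps lose that improvement wherever one stops. If $g_\infty<\mathbb E_0g$, the limiting gold curve has no initial rise, however accurate the proxy is on a fixed range of rewards.

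### 4.2 Proxy inflation

**Corollary 8.** *Assume (2) with $\theta$ non-resonant. If $kh\to s\in(0,\pi)$, then*

$$
\mathbb E_kr\asymp\epsilon^{-\gamma(\theta)},\qquad\gamma(\theta)=\frac1{2(1-\theta)^{J-1}} .
$$

| $\theta$ | $(1/2,1)$ | $0.49$ | $0.4$ | $1/3$ | $1/4$ | $1/5$ |
|---|---|---|---|---|---|---|
| $J$ | 1 | 2 | 2 | 3 | 5 | 8 |
| $\gamma(\theta)$ | 0.500 | 0.980 | 0.833 | 1.125 | 1.580 | 2.384 |

*Table 2: Number of levels and inflation exponent.*

Between consecutive resonances, a *lighter* tail gives a *larger* exponent. For comparison, a single ball of radius $k\epsilon$, or even $k^2\epsilon$, allows only a bounded gain.

## 5 Conclusions and Discussions

The protection that a finite-order Rényi constraint gives against heavy tails depends on keeping its center fixed. Under re-centering with small steps, a Weibull-type proxy draws the policy to extreme responses and leaves the relative weights of ordinary responses unchanged. Away from resonances it does so at the greatest feasible speed. Keeping an additional constraint relative to $\pi_0$ restores the bound of Zhang et al. (2026). So does $\alpha=\infty$, where radii add.

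Our results concern exact maximization over all policies, with an unbounded reward. An optimizer that sees only samples may never find the rare responses that seed the cascade, and we do not analyze that setting. For tails heavier than every Weibull law, such as the lognormal, Theorem 2 applies but the time scale of the leak remains open.

# Appendix

## A Proofs for Section 2

### A.1 Proof of Lemma 1

We include a short argument for completeness. Let $w\propto(r-t)_+^\beta$ be a density with respect to $\pi_k$. Its divergence is continuous in $t$ and tends to $0$ as $t\to-\infty$. It is at least $-\log\pi_k(r>t)$, which diverges as $t\to\infty$. Choose $t$ so that the divergence equals $\epsilon$.

For any feasible density $f$, Hölder's inequality in $L^\alpha(\pi_k)$ gives

$$
\mathbb E_k[f(r-t)]\le\|w\|_\alpha\|(r-t)_+\|_{\beta+1},
$$

with equality exactly when $f=w$. Under the new policy, $r$ again has all moments and is unbounded above. ∎

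### A.2 One-round estimates

Let $w_k=d\pi_{k+1}/d\pi_k$. Rényi divergence is nondecreasing in its order (van Erven and Harremoës, 2014), so

$$
\mathbb E_k(\sqrt{w_k}-1)^2=2\bigl(1-e^{-\mathcal D_{1/2}(\pi_{k+1}\|\pi_k)/2}\bigr)\le\epsilon .
$$

The triangle inequality for Hellinger distance then gives

$$
\bigl|\sqrt{\pi_l(A)}-\sqrt{\pi_k(A)}\bigr|\le|l-k|\sqrt\epsilon,\qquad \mathrm{TV}(\pi_l,\pi_k)\le|l-k|\sqrt\epsilon . \tag{5}
$$

Fix $0<\rho<\pi_0(r\le0)$, and let $T$ be the first round with $\pi_k(r\le0)<\rho$. From now on $h$ is sufficiently small, and estimates are uniform over the rounds considered. Constants $C$ may depend on $\alpha$, $\rho$, the reward law and the order of a moment. They never depend on the auxiliary parameters $\delta,\eta,\eta_0$ below, although the required smallness of $h$ may.

For $k<T$, (5) gives $\pi_{k+1}(r\le0)>0$, so $t_k<0$. With $a_k=-1/t_k$, we have $w_k=(1+a_kr)_+^\beta/Z_k$ for a normalizer $Z_k$. Hence, for $k\le T$,

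$$
d\pi_k=B_kQ_k(r)\,d\pi_0,\qquad Q_k(x)=\prod_{i<k}(1+a_ix)_+^\beta,\qquad B_k=1/\mathbb E_0Q_k(r).
$$

Since $Q_k\le1$ on $(-\infty,0]$ and $Q_k\ge1$ on $(0,\infty)$,

$$
\rho\le B_k\le C\qquad(k<T). \tag{6}
$$

**Lemma 9.** *Let $k<T$ and $q=\max(3,\beta+1)$.*

*(a) If $x>0$ and $p=\pi_k(r>x)\ge h^2$, then $a_kx\le Ch/\sqrt p$. In particular, $a_k\le Ch$.*

*(b) Let $X=a_kr$ and $R=\mathbb E_k(|X|^3+|X|^q)$. If $R=o(1)$, then*

$$
h^2=\beta^2\operatorname{Var}_kX+O(R),\qquad Z_k=1+\beta\mathbb E_kX+O(\mathbb E_kX^2+R).
$$

*Proof.* (a) Restrict the bound $\mathbb E_k(\sqrt{w_k}-1)^2\le\epsilon$ first to $\{r\le0\}$ and then to $\{r>x\}$. This gives

$$
Z_k^{-1/2}\ge1-\sqrt{\epsilon/\rho},\qquad(1+a_kx)^{\beta/2}Z_k^{-1/2}\le1+\sqrt{\epsilon/p}.
$$

So $(1+a_kx)^{\beta/2}\le1+Ch/\sqrt p$, and the claim follows since $h/\sqrt p\le1$. For the last assertion, take $x=1$ and use $\pi_k(r>1)\ge\pi_0(r>1)>0$.

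(b) For $\gamma\in\{\beta,\beta+1\}$ and all real $x$,

$$
(1+x)_+^\gamma=1+\gamma x+\tfrac12\gamma(\gamma-1)x^2+O(|x|^3+|x|^q).
$$

This gives the formula for $Z_k$. Since $|\mathbb E_kX|\le R^{1/3}$ and $\mathbb E_kX^2\le R^{2/3}$, it also gives

$$
\log\mathbb E_k(1+X)_+^\gamma=\gamma\mathbb E_kX+\tfrac12\gamma(\gamma-1)\mathbb E_kX^2-\tfrac12\gamma^2(\mathbb E_kX)^2+O(R).
$$

As $\alpha\beta=\beta+1$, the active constraint reads

$$
(\alpha-1)\epsilon=\log\mathbb E_k(1+X)_+^{\beta+1}-\alpha\log Z_k=\tfrac12(\beta+1)\operatorname{Var}_kX+O(R).
$$

The left side equals $(\beta+1)h^2/(2\beta^2)$. ∎

### A.3 Proof of Theorem 2

Put $\Lambda_k=\beta\sum_{i<k}a_i$. Then $Q_k(x)\le e^{\Lambda_kx}$ for all $x$. By Lemma 9(a), $\log Q_k(x)=(1+o(1))\Lambda_kx$ locally uniformly in $x$.

(i) Take $\lambda<\lambda'<\lambda_c$ and $\rho<P_{\lambda'}(r\le0)$. Consider rounds $k<T$ with $\Lambda_k\le\lambda'$. By dominated convergence, $\pi_k$ and $P_{\Lambda_k}$ differ by $o(1)$ in total variation and in every moment of $r$. In particular, (5) gives $k+1<T$. Lemma 9(b) gives $(\Lambda_{k+1}-\Lambda_k)\sigma(\Lambda_k)\sim h$. Summing, $\int_0^{\Lambda_k}\sigma=(1+o(1))kh$ until $\Lambda_k$ passes $\lambda'$. This proves (i).

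(ii) Suppose $\Lambda_k\ge\lambda>0$ along a sequence $h\to0$, with $k<T$. Fatou's lemma gives $\liminf\mathbb E_0Q_k(r)\ge\mathbb E_0[e^{\lambda r};r\ge0]=\infty$, contradicting (6). Therefore

$$
\sup_{k<T}\Lambda_k\to0,\qquad\sup_{k<T}|Q_k(x)-1|\to0\quad\text{for every }x. \tag{7}
$$

We may take $M\ge0$. Bounded convergence gives $\pi_k(A)=B_k\pi_0(A)+o(1)$, uniformly over $k<T$ and $A\subset\{r\le M\}$. Taking $A=\{r\le0\}$ shows $B_k=b_k+o(1)$.

For $k\ge T$, monotonicity and (5) give

$$
b_k\le b_T<\rho/\pi_0(r\le0),\qquad\pi_k(r\le M)\le\pi_{T-1}(r\le M)\le b_T+o(1).
$$

Letting $\rho\to0$ proves the first claim.

Finally, $1-\mathrm{TV}(\pi_k,\pi_0)=\int\min(d\pi_k,d\pi_0)$. The set $\{r\le M\}$ contributes $b_k\pi_0(r\le M)+o(1)$, and its complement at most $\pi_0(r>M)$. Let $M\to\infty$. ∎

### A.4 Proof of Proposition 3

Write $p_k=P_k(A_\epsilon)=\sin^2(\omega_k/2)$ with $\omega_k\in[0,\pi]$. The bound (5) holds for any feasible sequence, so all increments of $\omega_k$ are $o(1)$. If $\omega_k\in[\eta,\pi-\eta]$, data processing and a Taylor expansion give

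$$
\epsilon\ge(1+o(1))\frac\alpha2\frac{(p_{k+1}-p_k)^2}{p_k(1-p_k)}=(1+o(1))\frac\alpha2(\omega_{k+1}-\omega_k)^2 .
$$

So the sequence $\omega_k$ clipped to $[2\eta,\pi-2\eta]$ has increments at most $(1+o(1))h$. Hence $\omega_k\le s+4\eta+o(1)$. Let $\eta\to0$. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 4

Write $F(z)=\int\log(1+z/v)\,\nu(dv)$. For $F_0$, $\nu$ is the unit mass at $v_2=1$. In the other cases, $\nu$ has a density that is nondecreasing on an interval $(0,v_2)$ and zero beyond it. For $H_s$, this density is $(1-v^2)^{-1/2}$ times the number of solutions of $\sin u=v$ in $(0,s)$.

We have $z^{-\theta}\log(1+z/v)\le Cv^{-\theta}$, which is $\nu$-integrable. Dominated convergence gives the limits at $0$ and $\infty$, so the maximum $m$ is attained. For $s<s'$ we then get

$$
0<\mu(s')-\mu(s)\le C\int_s^{s'}(\sin u)^{-\theta}du .
$$

This also holds at $s=0$ with $\mu(0)=0$, and proves the claims about $\mu$.

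Uniqueness follows from the variation-diminishing property of the Cauchy kernel (Karlin, 1968), which we verify directly. Suppose there are two maximizers. By Rolle's theorem, the derivative of $F(z)-mz^\theta$ vanishes at three distinct points $y_1,y_2,y_3>0$. Since $\int_0^\infty v^{\theta-1}(z+v)^{-1}dv$ is a constant multiple of $z^{\theta-1}$, this derivative equals

$$
\int\frac{\chi(dv)}{z+v},\qquad\chi=\nu-Av^{\theta-1}dv,
$$

for some $A>0$. There is $v_1\le v_2$ such that $\chi\ge0$ on $[v_1,v_2]$ and $\chi\le0$ elsewhere, strictly so beyond $v_2$. Therefore

$$
\int\frac{(v-v_1)(v-v_2)}{(y_1+v)(y_2+v)(y_3+v)}\,\chi(dv)<0 .
$$

By partial fractions this integral is zero, a contradiction. ∎

### B.2 Profiles and localization

Assume (2), so that (7) holds. Replace $T$ by $\min(T,\lceil7/h\rceil)$, and put $\ell=\log(1/h)$. Let $\bar J=J+1$ in the two-stage case and $\bar J=J$ otherwise. In the two-stage case, we also require $\rho<\cos^2(s_*/2)\,\pi_0(r\le0)$.

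By (3) and (4),

$$
L_1\asymp1/h,\qquad N_j\asymp L_j^\theta\ \ (1\le j\le\bar J),\qquad L_j\asymp L_{j-1}N_j\ \ (2\le j\le\bar J). \tag{8}
$$

Since $Q_k$ is nondecreasing, (6) gives $Q_k(x)\pi_0(r>x)\le1/\rho$. With (2), this yields the barrier

$$
\log Q_k(L_j)\le(c+o(1))L_j^\theta\qquad(k<T). \tag{9}
$$

For functions on $(0,\infty)$, put $\|G\|=\sup_{x>0}|G(x)|/x^\theta$. We use two elementary facts, valid for $a,\lambda,y>0$:

$$
\|x\mapsto\log(1+ax)\|\le Ca^\theta,\qquad\frac{\log(1+\lambda y)}{\log(1+y)}\text{ lies between }1\text{ and }\lambda . \tag{10}
$$

*Model profiles.* We will show that the log-weight added in the $n$ rounds after $k_j$ is close to

$$
G^0_n(x)=\beta nF_0\Bigl(\frac{hx}\beta\Bigr),\qquad
G^j_n(x)=\beta\int_0^n\log\Bigl(1+\frac{2hx}{\beta L_j\sin(hu)}\Bigr)du=\frac\beta hH_{nh}\Bigl(\frac{2hx}{\beta L_j}\Bigr).
$$

Here $k_0=0$, and the second formula is for $j\ge1$ and $nh\le\pi$. If $nh\to0$, then (10) gives $G^j_n(x)\sim\beta nF_1(2x/(\beta nL_j))$ uniformly in $x$.

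*Contact profiles.* Define

$$
\Gamma_j(x)=cL_j^\theta\,\frac{F(zx/L_j)}{F(z)},\qquad S_j=\Gamma_1+\dots+\Gamma_j .
$$

The pair $(F,z)$ is $(F_0,z_0)$ for $j=1$, $(F_1,z_1)$ for $2\le j\le J$, and $(H_{s_*},z_*)$ for $j=J+1$.

For $0\le j<\bar J$, substituting (3) or (4) gives $\|G^j_{N_{j+1}}-\Gamma_{j+1}\|\to0$. Moreover, for fixed $\tau\in[1/2,1)$,

$$
\lim\|G^j_{\tau N_{j+1}}\|<c,\qquad\|G^j_{\tau N_{j+1}}-\Gamma_{j+1}\|\le C(1-\tau)+o(1). \tag{11}
$$

Indeed, the limit is $c\tau$, $c\tau^{1-\theta}$ or $c\mu(\tau s_*)/\kappa$ in the three cases. For the second bound, $G^j_{N_{j+1}}-G^j_{\tau N_{j+1}}$ integrates terms $\beta\log(1+ax)$ with $a\le C/L_{j+1}$ over a length $(1-\tau)N_{j+1}$. Now apply (8) and (10).

*Windows.* For $0<\eta\le1/2$, let

$$
W_{j,\eta}=\bigcup_{1\le i\le j}\{x:|x/L_i-1|<\eta\}.
$$

By Lemma 4, $\Gamma_i(x)/x^\theta$ is a fixed continuous function of $x/L_i$. It vanishes at $0$ and $\infty$, and attains its maximum $c$ only at $1$. Since $L_{i+1}/L_i\to\infty$, there is $\delta_\eta>0$ such that

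$$
S_j(x)\le(c-\delta_\eta)x^\theta\ \text{ off }W_{j,\eta},\qquad S_j(x)=o(x^\theta)\ \text{ uniformly for }x\ge\ell L_j . \tag{12}
$$

Call a family of rounds $k<T$ *$(j,\eta)$-localized* if, for some fixed $\delta>0$, $\log Q_k(x)\le(c-\delta)x^\theta$ for all positive $x\notin W_{j,\eta}$.

**Lemma 10.** *For $(j,\eta)$-localized rounds, with $W=W_{j,\eta}$ and any fixed $m\ge0$:*

*(a) $\mathbb E_0[|r|^m|Q_k(r)-1|;\ r\notin W]\to0$.*

*(b) $\mathbb E_k[|r|^m;\ r\notin W,\ r>L_1/2]=o(h^2)$.*

*(c) If $j\ge1$ and $m\ge2$, then $\mathbb E_k[|r/L_j|^m;\ r\le L_j/2]\le Ch^2(1+k/N_j)^2$.*

*Proof.* By (2), $|r|^me^{(c-\delta/2)r_+^\theta}$ is $\pi_0$-integrable. So (a) follows from (7) by dominated convergence. By (6), the expression in (b) is $O(e^{-\delta(L_1/2)^\theta/2})=o(h^2)$.

In (c), the complement of $W$ contributes at most $CL_j^{-m}\le Ch^2$, by (a) and (6). The remaining set is empty if $j=1$. Otherwise it lies in $\{L_1/2<r\le2L_{j-1}\}$, which has $\pi_k$-mass at most $Ch^2(1+k)^2$ by (5). On that set, $r/L_j\le C/N_j$ by (8). ∎

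### B.3 Growth at one level

For $1\le j\le\bar J$, with $k_{J+1}$ defined like the other $k_j$, we prove by induction that

$$
k_j<T,\qquad k_j\sim N_j,\qquad\|\log Q_{k_j}-S_j\|\to0. \tag{$\mathrm I_j$}
$$

The hypothesis $(\mathrm I_0)$ is empty.

**Lemma 11.** *Let $0\le j\le\bar J$, assume $(\mathrm I_j)$, and fix $0<\delta<c$. Write $n=k-k_j$, and $G_k=\log(Q_k/Q_{k_j})$ on $(0,\infty)$. Let $K$ be the first $k\ge k_j$ with $k=T$ or $\|G_k\|>c-\delta$. Then, for $k_j\le k<K$:*

*(a) The rounds are $(j,\eta)$-localized for every $\eta$.*

*(b) $\|G_k-G^j_n\|\to0$. This also holds at $k=K$.*

*If $j\ge1$, write $p_k=\pi_k(r>L_j/2)=\sin^2(\omega_k/2)$ with $\omega_k\in[0,\pi]$. Then also:*

*(c) $\sqrt{p_k}\ge h(1+c_1n)$, with $c_1>0$ independent of $\delta$, and $\omega_k=(1+o(1))nh+O(\ell h)$.*

*(d) $b_k=(1-p_k)b_{k_j}+o(1)$.*

*Proof.* For $j=0$, (a) holds by the definition of $K$. By Lemma 10(a), $\operatorname{Var}_kr\to1$ and all moments stay bounded. Lemma 9 gives $a_k\sim h/\beta$, and (10) gives (b).

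Now let $j\ge1$. Abbreviate $Y=r/L_j$, $v=a_kL_j$ and $p=p_k$. Note that $1-p\ge\rho$ for $k<T$.

**Step 1: Provisional localization.** Let $K'$ be the first $k\ge k_j$ with $k=K$ or $L_j\sum_{k_j\le i<k}a_i>\ell^2$. Take $k_j\le k<K'$. For $x\le\ell L_j$,

$$
G_k(x)\le\beta\ell^2x/L_j\le\beta\ell^3L_j^{-\theta}x^\theta=o(x^\theta).
$$

For $x>\ell L_j$, we have $G_k(x)\le(c-\delta)x^\theta$. By $(\mathrm I_j)$ and (12), these rounds are $(j,\eta)$-localized for every $\eta$.

**Step 2: Linear growth of $\sqrt p$.** We prove $\sqrt{p_k}\ge h(1+c_1n)$ by induction on $k$. It holds at $k_j$ by definition. If it holds at some $k<K'$, then, once $N_j\ge1/c_1$,

$$
h(1+k/N_j)\le h(3+n/N_j)\le3\sqrt p .
$$

Lemma 10 now gives $\mathbb E_k|Y|^m\le Cp$ for $m=2,3,q$. Lemma 9(a) gives $v\le Ch/\sqrt p\le C$. Thus $R\le Cv^3p\le Ch^2$, and Lemma 9(b) gives $h^2\le Cv^2p$. Hence

$$
v\asymp h/\sqrt p. \tag{13}
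$$

Put $U=(1+v/2)^\beta$. The weight $(1+vY)_+^\beta$ is at least $U$ on $\{Y>1/2\}$ and at most $U$ elsewhere. It is at most $1$ on $\{Y\le0\}$, which has mass at least $\rho$. Therefore

$$
p_{k+1}\ge\frac{pU}{U-\rho(U-1)}\ge p\,(1+v/C).
$$

With (13), this gives $\sqrt{p_{k+1}}\ge\sqrt p+h/C$. This last constant depends on neither $c_1$ nor $\delta$, so taking $c_1=1/C$ closes the induction.

It follows that $a_kL_j\le C/(1+n)$ for $k<K'$. These terms sum to at most $C\ell<\ell^2$, so $K'=K$. This proves (a) and the first part of (c).

**Step 3: The exact speed.** Let $n\ge\ell$. By Step 2, $v=o(1)$ and $h(1+k/N_j)=o(\sqrt p)$. Lemma 10, with $\eta$ arbitrarily small, gives $\mathbb E_k[Y^m;Y>1/2]\sim p$ for each $m$, and $\mathbb E_k[Y^2;Y\le1/2]=o(p)$. Hence

$$
\mathbb E_kY=p+o(\sqrt p),\qquad\operatorname{Var}_kY\sim p(1-p). \tag{14}
$$

Since $R=o(v^2p)$, Lemma 9(b) yields $\beta v\sim h/\sqrt{p(1-p)}$ and $Z_k=1+\beta vp+o(v)$. Also $\mathbb E_k[(1+vY)^\beta;Y>1/2]=p(1+\beta v+o(v))$. Thus

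$$
p_{k+1}-p\sim\beta vp(1-p)\sim h\sqrt{p(1-p)} .
$$

This increment is $o(p(1-p))$, and $dp/d\omega=\sqrt{p(1-p)}$. So $\omega_{k+1}-\omega_k\sim h$. For $n\le\ell+1$, the bound (5) and $p_{k_j-1}<h^2$ give $\omega_k=O(\ell h)$. This proves (c).

Since $1-p_k\ge\rho$, we also obtain

$$
nh\le s_\rho+o(1)\quad(k\le K),\qquad s_\rho:=2\arccos\sqrt\rho<\pi. \tag{15}
$$

**Step 4: The profile.** For $n\ge\ell^2$, Step 3 gives

$$
a_k\sim\frac{2h}{\beta L_j\sin(hu)}\qquad\text{uniformly for }u\in[n,n+1].
$$

By (10), the contributions of these rounds to $G_k$ and to $G^j_n$ agree up to a factor $1+o(1)$, uniformly in $x$. The earlier rounds contribute at most $C\ell^2L_j^{-\theta}=o(1)$ in norm to each. Since $\|G_k\|\le c$ for $k\le K$, this proves (b).

**Step 5: The lower levels are frozen.** We claim that

$$
\mathbb E_0[|Q_k(r)-Q_{k_j}(r)|;\ r\le L_j/2]\to0 .
$$

Off $W_{j,1/2}$, this follows from Lemma 10(a). On the windows below level $j$, we have $0\le G_k\le C\ell L_{j-1}/L_j\to0$, while $\mathbb E_0Q_{k_j}(r)\le1/\rho$. This proves the claim.

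Thus $\pi_k(A)=(B_k/B_{k_j})\pi_{k_j}(A)+o(1)$ for $A\subset\{r\le L_j/2\}$. Taking $A$ to be this whole set gives $B_k/B_{k_j}=1-p_k+o(1)$, because $p_{k_j}=o(1)$. Taking $A=\{r\le0\}$ gives (d). ∎

### B.4 Arrival at the next level

**Lemma 12.** *For $0\le j<\bar J$, $(\mathrm I_j)$ implies $(\mathrm I_{j+1})$.*

*Proof.* Write $N=N_{j+1}$ and $L=L_{j+1}$, and note that $k_j=o(N)$. For $0<\eta<\eta_0<1/2$, set

$$
k^-=k_j+\lfloor(1-\eta)N\rfloor,\qquad k^+=k_j+\lfloor(1+\eta_0)N\rfloor .
$$

We will fix a small $\eta_0$ and then let $\eta\to0$.

**Step 1: No stopping before contact.** By (11), we can choose $\delta$ with $\|G^j_{(1-\eta)N}\|\le c-2\delta$. By Lemma 11(b), $K\le k^-$ is then possible only if $K=T$.

If $j<J$, then $hk^+\to0$, and (5) gives $T>k^+$. If $j=J$, then $b_{k_J}=1-o(1)$ by (5). Lemma 11(c,d) gives $b_k\ge\cos^2(s_*/2)-o(1)$ at $k=\min(k^-,K-1)$. By (5), the next $2\eta_0N+1$ rounds lower this by at most $C\eta_0$. For small $\eta_0$, our choice of $\rho$ ensures that $T$ is not among these rounds.

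In both cases, $k^-<K$ and $k^+<T$. Lemmas 11(a) and 10(b) give $\pi_{k^-}(r>L/2)=o(h^2)$, so $k_{j+1}>k^-$.

**Step 2: The profile near contact.** For $k^-\le k\le k^+$, we have $a_k\le C/L$. If $j=0$, this is the bound $a_k\le Ch$. If $j\ge1$, monotonicity and Lemma 11(c) give $\sqrt{p_k}\ge hN/C$, and we apply Lemma 9(a) and (8).

By (10), each such round changes $\log Q_k$ by at most $CL^{-\theta}\le C/N$ in norm. Combining this with $(\mathrm I_j)$, Lemma 11(b) and (11),

$$
\|\log Q_k-S_{j+1}\|\le C\eta+C(k-k^-)/N\qquad(k^-\le k\le k^+). \tag{16}
$$

The right side is at most $C\eta_0$. By (12), we can fix $\eta_0$ so that all these rounds are $(j+1,1/2)$-localized.

**Step 3: The barrier forces arrival.** Suppose $k^-\le k<\min(k^+,k_{j+1})$. Then $\pi_k(r>L/2)<h^2$ and $k\le2N$. Lemma 10 gives $\mathbb E_k|r/L|^m\le Ch^2$ for $m=2,3,q$. Since $a_kL\le C$, Lemma 9(b) gives $h^2\le C(a_kL)^2h^2$. So each such round adds at least $1/C$ to $\log Q_k(L)$.

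By (16), $\log Q_{k^-}(L)\ge(c-C\eta)L^\theta$. The barrier (9) therefore allows at most $C\eta N$ such rounds. For small $\eta$ this is less than $k^+-k^-$, and so

$$
k^-<k_{j+1}\le k^-+C\eta N<k^+ .
$$

Apply (16) at $k_{j+1}$ and let $\eta\to0$. ∎

### B.5 Proof of Theorems 5 and 6

By Lemma 12, $(\mathrm I_j)$ holds for all $j\le\bar J$. In particular, $k_j\sim N_j$. The rounds in Theorem 5(i) precede the time $k^-$ of Lemma 12, so Lemmas 11(c) and 10(b) give the rest of that part.

**Step 1: The last level is never overtaken.** Apply Lemma 11 with $j=\bar J$. By (15), for $k\le K$,

$$
\|G_k\|\le\frac\beta h\Bigl(\frac{2h}{\beta L_{\bar J}}\Bigr)^\theta\bigl(\mu(s_\rho)+o(1)\bigr)+o(1).
$$

If $\theta$ is not resonant, then $(1-\theta)^J<\theta$, so $h^{1-\theta}L_J^\theta\to\infty$ and the bound is $o(1)$. It is also $o(1)$ in the two-stage case, where $L_{J+1}^\theta\asymp1/h$. In the remaining case it tends to $c\mu(s_\rho)/\kappa$, which is below $c$ because $\mu(s_\rho)<\mu(\pi)\le\kappa$. Hence $K=T$ for a suitable $\delta$.

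**Step 2: The trajectory up to $T$.** In the two-stage case, let $b(s)$ be as in Theorem 6. Otherwise let $b(s)=\cos^2(\min(s,\pi)/2)$. Lemma 11(c,d) gives

$$
b_k=b_{k_{\bar J}}\cos^2\frac{(k-k_{\bar J})h}2+o(1)\qquad(k_{\bar J}\le k<T).
$$

Since $hk_J\to0$, we have $b_k=1-o(1)$ for $k\le k_J$. In the two-stage case, Lemma 11 with $j=J$ gives $b_k=\cos^2(kh/2)+o(1)$ up to $k^-$. By (5), letting $\eta\to0$ extends this up to $k_{J+1}\sim s_*/h$.

In every case, $b_k=b(kh)+o(1)$ for $k<T$. By (5), this also holds at $k=T$.

**Step 3: Removing the stopping time.** Let $s_c$ be the first zero of $b$, so $s_c<2\pi<7$. Given $s<s_c$, choose $\rho$ also smaller than $b(s)\pi_0(r\le0)$. Step 2 then forces $T>s/h$.

Since $b_k$ is nonincreasing and $b(s)\to0$ as $s\uparrow s_c$, we conclude that $\sup_{k\ge0}|b_k-b(kh)|\to0$. Theorem 2(ii) converts this into the stated limits for total variation. The mass near $L_{\bar J}$ follows from Lemmas 11(c) and 10(b), and the mean reward follows from (14). ∎

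## C Proofs for Section 4

**Proof of Corollary 7.** The density $d\pi_k/d\pi_0$ is a function of $r$. Hence $\mathbb E_kg-g_\infty=\mathbb E_k\bar g(r)$, where $\bar g(x)=\mathbb E_0[g\mid r=x]-g_\infty$. Theorem 2(ii) gives

$$
\sup_k|\mathbb E_k\bar g(r)-b_k\mathbb E_0\bar g(r)|\le o(1)+2\sup_{x>M}|\bar g(x)| .
$$

Let $M\to\infty$. In the additive model, the noise density $\phi$ satisfies $\phi(x-u)/\phi(x)\to1$ uniformly for bounded $u$. Bayes' formula then gives $g_\infty=\mathbb E_0g$. ∎

**Proof of Corollary 8.** Combine Theorem 5(ii) with $L_J\asymp h^{-1/(1-\theta)^{J-1}}$ and $h\asymp\sqrt\epsilon$. ∎
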